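# The Width of Multi-output Polynomial Networks and the Nuclear Rank of Random Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-output polynomial networks share one hidden layer across all outputs and can be trained through a convex problem with a group lasso penalty. With $d$ inputs and $m$ outputs, $dm$ hidden units suffice for an optimal solution under the ordinary lasso. Blondel, Niculae, Otsuka and Ueda asked whether a comparable bound holds under the group lasso. We show that it fails for typical targets, by almost as much as possible. For a Gaussian target with $m$ proportional to $d$, every optimal network has at least $cd^3/\log d$ hidden units, within a logarithm of Carathéodory's bound. The nuclear rank of such a random tensor is therefore nearly its number of entries, although its rank is of order $d^2$. We also determine the trade-off between width and penalty: $k$ hidden units cost a factor $1+\Theta(d^2/k)$ over the optimum, for all $d^2\le k\le cd^3/\log d$. The proofs treat basis selection as a spherical spin glass.

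## 1 Introduction

Convex formulations of neural network training allow infinitely many hidden units and rely on a penalty to discard almost all of them. Representer theorems bound the number that remain, usually by Carathéodory's theorem, which allows one unit per scalar constraint. This looks wasteful, because each unit has many parameters. Indeed, for a quadratic network with one output, an eigendecomposition meets about $d^2/2$ constraints optimally with $d$ units.

Blondel et al. [1] extended quadratic networks to $m$ outputs and used group penalties so that the outputs share a small basis. They proved that $nm+1$ units suffice for $n$ samples. For the lasso they obtained the bound $dm$, and they left open whether the bound can also be tightened for group penalties. They further analyzed a conditional gradient algorithm, whose error after adding $k$ units is of order $1/k$. Both results bear on the purpose of the model: how many shared units does an optimal or nearly optimal network need?

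**Our contributions.** We answer this question for the group lasso, for Gaussian targets, when $m$ is proportional to $d$.

1) We determine the **trade-off between width and penalty** up to constants. As a consequence, optimal networks have **nearly cubic width**, and the bound $nm+1$ is tight up to a logarithm on typical instances. (§3, Theorem 1)

2) Under a penalty budget $\tau$, the best network with $k$ units has excess loss $\Theta(\tau^2/k)$. The **conditional gradient rate is therefore optimal** on typical instances, even against methods that refit all hidden units globally. (§3, Theorem 2)

3) We show that the duality inequality between the nuclear and spectral norms is **nearly an equality** for a Gaussian tensor, with relative error $O(\log d/d)$. For Gaussian matrices it loses a constant factor. (§3, Theorem 3)

## 2 Background and related work

**Notation.** Let $\mathcal T$ be the space of tensors $W=(W_1,\dots,W_m)$ with symmetric $d\times d$ slices. Its dimension is $N=mD$, where $D=d(d+1)/2$. An unmarked norm is Euclidean (Frobenius). The *atoms* are
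$$\mathcal A=\{hh^{\mathsf T}\otimes v:\ h\in\mathbb R^d,\ v\in\mathbb R^m,\ \|h\|=\|v\|=1\}.$$
We write $W(a)=\langle W,a\rangle$. The spectral norm is $\|W\|_\sigma=\max_{a\in\mathcal A}W(a)$, and the nuclear norm $\|\cdot\|_*$ is its dual.

Throughout, $d\to\infty$ and $m/d\to\alpha\in(0,\infty)$. Positive constants $c,C$ depend only on $\alpha$ and may change from line to line. "With high probability" means with probability tending to one.

**Multi-output polynomial networks.** A network with $k$ units computes $x\mapsto\sum_{i\le k}(h_i^{\mathsf T}x)^2v_i$, where $\|h_i\|\le1$. We identify this function with the tensor $\sum_i h_ih_i^{\mathsf T}\otimes v_i$. The group lasso penalty of the network is $\sum_i\|v_i\|$. Let $\Omega_k(W)$ be the least penalty of a network with at most $k$ units that computes $W$. By Carathéodory's theorem, $\Omega_N(W)=\|W\|_*$.

Shenouda et al. [2] give the width bound $\min(n^2,nm)$ for general activations. For scalar ReLU networks, Bubeck et al. [3] obtain optimal width and weight simultaneously, up to logarithmic factors. The classical lower bound for the conditional gradient rate uses the simplex [4], whose atoms cannot be moved.

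**Nuclear rank.** Friedland and Lim [5] define the nuclear rank as the least number of rank-one terms in a decomposition that attains the nuclear norm. Its generic value is discussed by Bruzda, Friedland and Życzkowski [6]. Symmetrizing a rank-one term gives two atoms of the same total weight. So on $\mathcal T$ the nuclear rank is within a factor two of the least $k$ with $\Omega_k(W)=\|W\|_*$. For Gaussian tensors, we know of no earlier lower bound of larger order than the rank, $d^2$.

**Spin glasses.** For Gaussian $W$, the function $W(a)$ is a bipartite spherical spin glass. Critical points of spherical models were counted in [7], and in the bipartite case in [8]. The second moment method for them is due to Subag [9], and was refined by Subag and Zeitouni [10]. Kivimae [11] applied it to bipartite models with both degrees at least 97. Leading-order results on ground states and injective norms also appear in [12, 13, 14], and we claim no novelty for the leading order of $\|W\|_\sigma$. We follow the Kac–Rice approach of [7–11], but need degrees $(2,1)$, every aspect ratio, and polynomially accurate information on where the maxima lie.

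## 3 The width of optimal and nearly optimal networks

We begin with an upper bound that holds for every target. It adapts the greedy column removal of Avron and Boutsidis [15]; see Appendix A.1.

**Proposition 1** (Pruning). *For every $W\in\mathcal T$ and $k\ge D$,*
$$\Omega_k(W)\le\sqrt{\frac{k}{k-D+1}}\;\|W\|_*.$$

From now on, $W$ is a standard Gaussian element of $\mathcal T$. Our main result says that the excess in Proposition 1 has the right order, almost up to $k=N$.

**Theorem 1** (Width versus penalty). *With high probability, for all $d^2\le k\le cd^3/\log d$,*
$$1+c\,\frac{d^2}{k}\ \le\ \frac{\Omega_k(W)}{\|W\|_*}\ \le\ 1+\frac{d^2}{k}.$$
*In particular, every network of minimum penalty that computes $W$ has at least $cd^3/\log d$ units, and the nuclear rank of $W$ lies between $cN/\log d$ and $N$.*

To relate this to [1], take $n=D$ inputs whose matrices $x_ix_i^{\mathsf T}$ are linearly independent, and label them by $W$. Use the squared loss and the budget $\tau=\|W\|_*$. Every optimal network computes $W$, so it has at least $c\,nm/\log d$ units. This exceeds $dm$ by a factor of order $d/\log d$.

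The effect persists under smaller budgets. Consider the loss
$$F(U)=\|U-W\|^2+\tfrac12\sum_{j\le m}\big(\operatorname{tr}(U_j-W_j)\big)^2 .$$
This is half the mean squared error on standard Gaussian inputs. Up to scaling, it is also the training error on any spherical 4-design. Let $F_k(\tau)$ be its minimum over networks with at most $k$ units and penalty at most $\tau$.

**Theorem 2** (Width versus loss). *Fix $s\in(0,1)$ and let $\tau=s\|W\|_*$. There is $c_s=c_s(\alpha)>0$ such that, with high probability, for all $d^2\le k\le c_sd^3/\log d$,*
$$c_s\,\frac{\tau^2}{k}\ \le\ F_k(\tau)-F_\infty(\tau)\ \le\ \frac{3\tau^2}{2k}.$$

Both theorems require the optimal penalty to high accuracy. For $y\in\mathbb R$, define $u,w>0$ by $d=u(y+u/2)$ and $m=w(y+w)$, and set
$$e(y)=u+w+y=\frac du+\frac u2+w=\frac mw+u,\tag{1}$$
$$\Sigma(y)=\frac d2\log\frac{2d}{u^2}+\frac m2\log\frac m{w^2}-\frac{y\,e(y)}2 .$$
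Explicitly, $e(y)=\sqrt{y^2+2d}+\frac12\sqrt{y^2+4m}-y/2$. This function is strictly convex, with its minimum $E_\infty$ at some $y_c>0$. Direct calculation gives $\Sigma(0)=0$ and $\Sigma'(y)=-ye'(y)$. Hence $\Sigma$ has a unique zero $y_0>y_c$. Put $E_0=e(y_0)$. By homogeneity, $y_c$, $y_0$, $E_0$ and $E_0-E_\infty$ are all of order $\sqrt d$.

**Theorem 3** (Nuclear norm of a Gaussian tensor). *With high probability, $\|W\|_\sigma=(1+o(1))E_0$ and*
$$\|W\|^2\ \le\ \|W\|_*\,\|W\|_\sigma\ \le\ \Big(1+C\,\frac{\log d}{d}\Big)\|W\|^2 .$$

## 4 Basis vectors as peaks of a random landscape

**Geometry.** The set $\mathcal A$ is a manifold of dimension $p=d+m-2$. Let $P_a$ be the projection onto its tangent space at $a$. The gradient of $W$ at $a$ is $P_aW$, and we write its Hessian as $-H_a$.

Since $\mathcal A$ is the image of a product of spheres under a cubic map, the derivatives of order at most three of the exponential map $\exp_a$ are bounded in nuclear norm by absolute constants on the unit ball. Thus those of $W\circ\exp_a$ are $O(\|W\|_\sigma)$. In particular, for tangent vectors $\xi$ with $\|\xi\|\le1$,
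$$\|\xi\|_*\le C\|\xi\|,\qquad\|\exp_a\xi-a-\xi\|_*\le C\|\xi\|^2,\qquad\|P_aW\|^2\le C\|W\|_\sigma\big(\|W\|_\sigma-W(a)\big).\tag{2}$$

**Peaks.** Appendix A.2 defines a deterministic level $\bar E=(1+o(1))E_0$ and proves the next lemma. The *deficit* of an atom is $\delta(a)=1-W(a)/\bar E$.

**Lemma 1** (Top of the landscape). *There are constants $\delta_0,\kappa\in(0,1)$ with the following property. Call a critical point of deficit at most $\delta_0$ a peak. With probability $1-O(1/d)$:*

1. *$\|W\|_\sigma\le\bar E$.*
2. *Every peak $b$ has $H_b\succeq c\sqrt d\,I$ and $\operatorname{tr}H_b^{-1}\le\kappa\bar E$.*
3. *For $\log d/d\le\delta\le\delta_0$, at most $e^{C\delta d}$ peaks have deficit at most $\delta$.*
4. *Every atom of deficit $\delta\le\delta_0$ equals $\exp_b\xi$, where $b$ is a peak of deficit at most $\delta$ and $\|\xi\|\le C\sqrt\delta$.*

Put $\theta=\bar E/N$. The theorems follow from two complementary statements.

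**Many peaks represent the target.** A suitably weighted average of the highest peaks is very close to $\theta W$. The remaining error can be removed by adjusting the output layer, at a cost that is essentially quadratic in that error.

**Proposition 2** (Upper bound on the penalty). *With high probability, $\theta\|W\|_*\le1+C\log d/d$.*

The proof occupies Appendices A.4–A.6.

**Few peaks cannot.** Perturb the target by a small tensor $G$. A peak $b$ moves by about $H_b^{-1}P_bG$, a linear response of trace at most $\kappa\theta N$. An average of peaks that tracks $\theta W$ must move by $\theta G$, a response of trace $\theta N$. Since $\kappa<1$, the difference must be supplied by reweighting and replacing peaks, and a narrow network has too few ways to do so.

**Proposition 3** (Lower bound on the width). *There is a constant $\epsilon_0>0$ such that, with high probability, the following holds for all $\epsilon\in[\log d/d,\epsilon_0]$. If a convex combination $Y$ of $k$ atoms satisfies*
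$$\|Y-\theta W\|^2\le\epsilon\,\theta^2N\qquad\text{and}\qquad\langle W,Y\rangle\ge(1-\epsilon)\bar E,\tag{3}$$
*then $k>cd^2/\epsilon$.*

The proof is in Appendix A.3.

## 5 Analysis of the trade-off

We work on the event where Lemma 1 and Propositions 2 and 3 hold, $\|W\|^2=N(1+O(1/d))$, and $\sum_j(\operatorname{tr}W_j)^2\le Cd^2$.

**Proof of Theorem 3.** By duality, Lemma 1 and Proposition 2,
$$\|W\|^2\le\|W\|_*\|W\|_\sigma\le\|W\|_*\bar E\le N(1+C\log d/d).$$
So all four quantities agree up to a factor $1+O(\log d/d)$. This proves the theorem and shows that $\theta\|W\|_*=1+O(\log d/d)$. ∎

**Proof of Theorem 1.** The upper bound follows from Proposition 1. Suppose that a network with $k$ units computes $W$ with penalty $\tau'\le(1+\epsilon)\|W\|_*$, where $\epsilon\ge\log d/d$. We may assume that its hidden vectors have norm one. Then $\theta\tau'=1+O(\epsilon)$, so $Y=W/\tau'$ is a convex combination of $k$ atoms that satisfies (3) with $C\epsilon$ in place of $\epsilon$. For $\epsilon=c'd^2/k$ with $c'$ small, this contradicts Proposition 3. ∎

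**Proof of Theorem 2.** For the upper bound we use Maurey's sampling argument. Write an optimum as $\tau'\,\mathbb Ea$, with $a$ a random atom and $\tau'\le\tau$. Replacing $\mathbb Ea$ by the mean of $k$ independent samples increases $F$ by at most $3\tau^2/(2k)$ in expectation.

For the lower bound, let constants depend on $s$. Suppose that $U$ has $k$ units with hidden vectors of norm one, penalty $\tau'\le\tau$, and $F(U)\le F_\infty(\tau)+\epsilon N$, where $\epsilon\ge\log d/d$. Write $U=s'W+U^\perp$ with $U^\perp\perp W$. From $\langle W,U\rangle\le\tau'\bar E$ we get
$$s'\le\theta\tau'+O(\epsilon)\le s+O(\epsilon).$$
Since $sW$ is feasible,
$$(1-s')^2+\|U^\perp\|^2/\|W\|^2\le(1-s)^2+O(\epsilon).$$
Hence both $s'$ and $\theta\tau'$ equal $s+O(\epsilon)$, and $\|U^\perp\|^2=O(\epsilon N)$. So $Y=U/\tau'$ satisfies (3) with $C\epsilon$, which is again impossible for $\epsilon=c'd^2/k$. Finally, $Nd^2$ and $\tau^2$ are both of order $d^5$. ∎

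## 6 Conclusion and future directions

For a typical target, order $d^2$ shared units bring the group lasso penalty within any fixed percentage of its minimum, while the exact minimum needs nearly $d^3$ units. In this regime, solving the convex problem exactly gives a much wider network than diagonalizing each output separately. Compact models must come from early stopping or pruning.

Our bounds on the optimal width differ by a factor $\log d$, and we expect the true order to be $d^3$. We have not treated the $l_1/l_\infty$ penalty, factorization machines, or $m=o(d)$. The first two lack the rotation invariance that we use, and in the last the relative Hessian gap in Lemma 1 closes.

# Supplementary material

## A Proofs

### A.1 Pruning (Proposition 1)

Consider a list of $K$ hidden units whose matrices $\varphi_i=h_ih_i^{\mathsf T}$ span the symmetric matrices, and let $\Phi=\sum_i\varphi_i\otimes\varphi_i$. Among output layers that compute $W$, the least value of $\sum_i\|v_i\|^2$ is $\Psi=\sum_j\langle W_j,\Phi^{-1}W_j\rangle$.

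By the Sherman–Morrison formula, deleting unit $i$ increases $\Psi$ by
$$\frac{\sum_j\langle W_j,\Phi^{-1}\varphi_i\rangle^2}{1-\langle\varphi_i,\Phi^{-1}\varphi_i\rangle},$$
provided the denominator is positive. The numerators sum to $\Psi$, and the denominators are nonnegative and sum to $K-D$. So if $K>D$, some deletion multiplies $\Psi$ by at most $(K-D+1)/(K-D)$. Deleting down to $k$ units and applying Cauchy–Schwarz gives
$$\Omega_k(W)^2\le k\,\frac{K-D+1}{k-D+1}\,\Psi .$$
Now take a network of minimum penalty, repeat its $i$-th unit $\lceil K'\|v_i\|/\|W\|_*\rceil$ times, and add $D$ spanning units. This list has $K=K'+O(1)$ and $\Psi\le\|W\|_*^2/K'$. Let $K'\to\infty$. ∎

### A.2 The top of the landscape (Lemma 1)

**The Hessian.** Expand $W$ at $a=hh^{\mathsf T}\otimes v$, moving $h$ by $\xi_1/\sqrt2$ and $v$ by $\xi_2$, so that $(\xi_1,\xi_2)$ are orthonormal coordinates. This gives
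$$H_a=W(a)I-M_a,\qquad M_a=\begin{pmatrix}A&B\\B^{\mathsf T}&0\end{pmatrix},$$
where $A=W(\cdot,\cdot,v)$ on $h^\perp\times h^\perp$ and $B=\sqrt2\,W(h,\cdot,\cdot)$ on $h^\perp\times v^\perp$. The variables $W(a)$, $P_aW$, $A$ and $B$ are independent. The matrix $A$ is GOE with off-diagonal variance $1/2$, and $B$ has standard Gaussian entries.

We use two known facts about $M=M_a$. First, by [16] and Lehner's formula recalled there, every $Z\succ0$ satisfies
$$\mathbb E\lambda_{\max}(M)\le\lambda_{\max}\big(Z^{-1}+\mathbb E[MZM]\big)+O(d^{1/4}\log^{3/4}d).$$
Take $Z=\operatorname{diag}(\frac udI,\frac wmI)$ at $y=y_c$. By (1), the symmetry $M\sim-M$ and Gaussian concentration, $\mathbb E\|M\|_{\rm op}\le E_\infty+o(\sqrt d)$.

Second, the limiting spectral law of a Gaussian matrix with a block variance profile is given by its Dyson equations [17]. Here these are the last two equalities in (1), with $u,w$ the traces of the diagonal blocks of the resolvent. The solution vanishing at infinity is the branch $y>y_c$. On it, in probability,
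$$\operatorname{tr}(e(y)-M)^{-1}=e(y)-y+o(\sqrt d).\tag{4}$$

Fix $\gamma>0$ with $E_0-E_\infty\ge4\gamma\sqrt d$. Call $a$ *gapped* if $\|M_a\|_{\rm op}\le E_0-2\gamma\sqrt d$. Call it *regular* if, in addition, $\operatorname{tr}(E_0-M_a)^{-1}\le E_0-y_0/2$. By Gaussian concentration, applied to the norm and to the trace with the resolvent cut off at the gap, a fixed atom is regular with probability $1-O(e^{-cd})$.

**Counting critical points.** Define
$$\mathcal D_E=\operatorname{tr}\log\max(|E-M|,\gamma\sqrt d),\qquad\chi(E)=\operatorname{vol}(\mathcal A)(2\pi)^{-(p+1)/2}e^{-E^2/2},$$
$$\Sigma_d(E)=\log\chi(E)+\mathbb E\mathcal D_E .$$
The variable $\mathcal D_E$ is an $O(1)$-Lipschitz function of $M$. Hence
$$\mathbb Ee^{t\mathcal D_E}\le Ce^{t\,\mathbb E\mathcal D_E}\qquad(|t|\le2).\tag{5}$$
Also $|\det(E-M)|\le e^{\mathcal D_E}$, with equality at gapped points when $E\ge E_0-\gamma\sqrt d$.

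For such $E=e(y)$, with $y>y_c$, equation (4) gives $\Sigma_d'(E)=-y+o(\sqrt d)$. The derivative of $\Sigma$ with respect to $E$ is also $-y$. By Stirling's formula, $\Sigma_d$ and $\Sigma$ both equal
$$\frac d2\log\frac{2E^2}d+\frac m2\log\frac{E^2}m+\frac{d+m-E^2}2+o(d)$$
when first $d$ and then $E/\sqrt d$ tend to infinity. Therefore $\Sigma_d(E_0)=\Sigma(y_0)+o(d)=o(d)$. We can thus define $\bar E$ and $\underline E$, both equal to $(1+o(1))E_0$, by
$$\Sigma_d(\bar E)=-2\log d,\qquad\Sigma_d(\underline E)=10\log d .$$
They satisfy $\bar E/\underline E=1+O(\log d/d)$.

By the Kac–Rice formula, the expected number of critical points with value in $dE$ is $\chi(E)\,\mathbb E|\det(E-M)|\,dE$. Since $W$ is finite-dimensional, this is an instance of the coarea formula, and measurable weights may be inserted.

By (5), the expected number of critical points of deficit at most $\delta\in[0,\delta_0]$ is at most $Cd^{-2}e^{C\delta d}$. Markov's inequality, at $\delta=0$ and at dyadic $\delta$, gives items 1 and 3. By (5) and Cauchy–Schwarz, the expected number of irregular peaks is at most $Ce^{C\delta_0d-cd}$. For small $\delta_0$, all peaks are therefore regular. They then satisfy $H_b\succeq\gamma\sqrt d\,I$ and $\operatorname{tr}H_b^{-1}\le E_0-y_0/4$, which gives item 2.

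For item 4, follow the gradient ascent flow from the given atom to a critical point $b$, which is a peak. Item 2 and the bound on third derivatives give
$$W(\exp_b\xi)\le W(b)-c\sqrt d\,\|\xi\|^2\qquad(\|\xi\|\le c).$$
If $\delta_0$ is small, the flow cannot have crossed the sphere $\|\xi\|=c$. So the starting atom lies inside it, and the same inequality gives $\|\xi\|\le C\sqrt\delta$. ∎

### A.3 Narrow networks cannot track the target (Proposition 3)

It suffices to treat each dyadic $\epsilon$ with failure probability $O(1/d)$. Let $k=\lfloor c_0d^2/\epsilon\rfloor$. We will choose a large constant $L$, and then $\epsilon_0$ and $c_0$ small in terms of $L$. The constants $C$ below do not depend on $L$.

**Step 1: a nearby landscape.** Put $\eta=L\epsilon$ and $\rho=\sqrt{1-\eta}$. For an independent copy $W'$ of $W$, let
$$V=\rho W-\sqrt\eta\,W',\qquad G=\sqrt\eta\,W+\rho W'.$$
Then $V$ and $G$ are independent standard Gaussians, and $W=\rho V+\sqrt\eta\,G$.

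Suppose that $W$ admits a convex combination $Y=\sum_{i\le k}\lambda_ia_i$ satisfying (3). With conditional probability at least $1/2$ we have $\langle W',Y\rangle\le0$, and then
$$\langle V,Y\rangle\ge(1-2\eta)\bar E.\tag{6}$$
So it suffices to bound the probability that some $Y$ satisfies both (3) and (6). Condition on a tensor $V$ satisfying Lemma 1. We may also restrict attention to outcomes with $\|W\|_\sigma,\|G\|_\sigma\le\bar E$.

In the rest of this proof, peaks, Hessians $H_b$ and deficits $\delta(a)$ refer to $V$. Write $\epsilon_i=1-W(a_i)/\bar E\ge0$. Then
$$\sum_i\lambda_i\epsilon_i\le\epsilon,\qquad\sum_i\lambda_i\delta(a_i)\le2\eta.$$
Call $i$ *near* if $\delta(a_i)\le L\eta$, and *far* otherwise. We take $\epsilon_0$ so small that $L\eta\le\delta_0$ and $L\eta\le\sqrt\epsilon$.

**Step 2: near atoms respond linearly.** For near $i$, Lemma 1 gives $a_i=\exp_{b_i}\xi_i$, with $\delta(b_i)\le L\eta$ and $\|\xi_i\|\le C\sqrt{L\eta}$. By Taylor's formula, the gradient of $W\circ\exp_{b_i}$ at $\xi_i$ is
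$$-H_{b_i}\xi_i+\sqrt\eta\,P_{b_i}G+O(L\eta\sqrt d).$$
By (2), this gradient has norm at most $C\sqrt{d\epsilon_i}$. Put $R_b=H_b^{-1}P_b$, a positive semidefinite operator on $\mathcal T$. Solving for $\xi_i$ and using (2) again,
$$\big\|a_i-b_i-\sqrt\eta\,R_{b_i}G\big\|_*\le C(\sqrt{\epsilon_i}+L\eta).$$

Round each $\lambda_i$ down to a multiple $\tilde\lambda_i$ of $1/(Lk)$, and let $S=\sum_{\rm near}\tilde\lambda_iR_{b_i}$. Since $\|R_{b_i}G\|_*\le C$, Jensen's inequality gives
$$Y=\sum_{\rm near}\lambda_ib_i+\sqrt\eta\,SG+Y_1+Y_2,\qquad\|Y_1\|_*\le C\sqrt\epsilon,\qquad Y_2=\sum_{\rm far}\lambda_ia_i.\tag{7}$$
Call the list $(b_i,\tilde\lambda_i)_{i\ \rm near}$ a *configuration*. By Lemma 1 and $\epsilon d\ge\log d$, there are at most $\exp(CL^2\epsilon dk)$ configurations. This is at most $e^{N/4}$ when $c_0$ is small.

**Step 3: the errors lie in a small set.** The Gaussian width of a set $\mathcal E$ is $\mathbb E\sup_{Z\in\mathcal E}\langle G',Z\rangle$, for a standard Gaussian $G'$. The unit nuclear ball has width $O(\sqrt d)$, by the usual net argument. Items 3 and 4 of Lemma 1 then show that
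$$\mathbb E\sup_{\delta(a)\le\delta}|G'(a)|\le C\sqrt{\delta d}\qquad(\delta\ge\log d/d),$$
the case $\delta>\delta_0$ being trivial.

The tensor $Y_2$ lies in $2\eta$ times the convex hull of $0$ and $\{a/\delta(a):\delta(a)>L\eta\}$. Summing over dyadic values of $\delta(a)$, this set has width at most
$$C\eta\sum_{j\ge0}\sqrt{\frac d{2^jL\eta}}\le C\sqrt{\epsilon d}.$$
Hence $(Y_1+Y_2)/(\theta\sqrt\eta)$ lies in a set $\mathcal E$, determined by $V$, of width at most $CN/\sqrt L$. By Sudakov's inequality, for each $\beta>0$ the set $\mathcal E$ has a $\beta\sqrt N$-net of size at most $\exp(CN/(L\beta^2))$.

By (3), $Y$ is within distance $\theta\sqrt{\epsilon N}$ of $\theta\rho V+\theta\sqrt\eta\,G$. Substitute this in (7) and divide by $\theta\sqrt\eta$. If $L\ge\beta^{-2}$, then for some net point $Z$,
$$\operatorname{dist}\Big((I-S/\theta)G,\ \ Z+\operatorname{span}(V,(b_i)_{i\ \rm near})\Big)\le2\beta\sqrt N.\tag{8}$$

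**Step 4: a union bound.** Fix a configuration and a net point, and regard $G$ as an unrestricted standard Gaussian. We have $S\succeq0$ and $\operatorname{tr}(S/\theta)\le\kappa N$. So, with $\kappa_1=1-\sqrt\kappa$, at least $\kappa_1N$ eigenvalues of $I-S/\theta$ are at least $\kappa_1$.

Since $k=o(N)$, the corresponding eigenvectors span a space that contains a subspace $\mathcal F$ of dimension at least $\kappa_1N/2$ orthogonal to $V$ and all $b_i$. The projection of $(I-S/\theta)G$ onto $\mathcal F$ is Gaussian with covariance at least $\kappa_1^2I$. Multiplying its maximal density by the volume of a ball, (8) has probability at most $(8e\beta^2/\kappa_1^3)^{\dim\mathcal F/2}$.

Choose $\beta$, depending only on $\kappa$, to make this at most $e^{-N}$. Then choose $L\ge\beta^{-2}$ so that the net has at most $e^{N/4}$ points. The union bound over configurations and net points is $e^{-N/2}$. ∎

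### A.4 A two-point inequality

For $0\le x<1$ and $|r|<1$, define
$$Q=\frac{x(1-r)(r-x)}{(1-x)^2(1+r)},\qquad g_1=\log\frac{1-xr^2}{1-x},\qquad g_2=\log\frac{1-x^2}{1-r^2},$$
$$\Lambda(x,r)=dg_1+mg_2-2E_0^2Q .$$
The next lemma will imply that distinct high peaks are nearly orthogonal.

**Lemma 2** (Positivity of the two-point rate). *$\Lambda(x,r)>0$ unless $x=r=0$.*

*Proof.* The case $x=0$ is immediate. Assume $x>0$, so that $g_1>0$. For $r\ne\pm x$, direct calculation gives
$$\frac{Q}{\sinh(g_2/2)}=\frac{2x}{x+r}\Big(\frac{1-r}{1-x}\Big)^{3/2}\Big(\frac{1+x}{1+r}\Big)^{1/2}.\tag{9}$$

**Case $r\le x$.** Here $Q\le0$, so we need only consider $g_2<0$, that is, $|r|<x$. Every factor in (9) is then at least one. Hence $2|Q|\ge|g_2|$, and $E_0^2>m$ finishes this case.

**Case $r>x$: reduction to one variable.** Write $x=e^{-2l}$ and $r=e^{-2tl}$, with $l>0$ and $0<t<1$. As $l\to0$, the quantities $Q,g_1,g_2$ tend to
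$$Q^*=t(1-t)/2,\qquad g_1^*=\log(1+2t),\qquad g_2^*=\log(1/t).$$
Bernoulli's inequality gives $0<g_i\le g_i^*$. We claim that
$$\frac Q{\sinh(g_i/2)}\le\frac{Q^*}{\sinh(g_i^*/2)}\qquad(i=1,2).\tag{10}$$

For $i=2$, the square of (9) is
$$\frac{\sinh^3(tl)\cosh l}{\sinh^3l\,\cosh(tl)\cosh^2((1-t)l)} .$$
This is at most its limit $t^3$, because $\sinh^3z/(z^3\cosh z)$ is increasing. Indeed, that monotonicity amounts to $2z(2+\cosh2z)\ge3\sinh2z$, which holds term by term in the power series.

For $i=1$, we have
$$\Big(\frac{2Q}{\sinh(g_1/2)}\Big)^2=\frac{\sinh^2((1-t)l)\,\sinh((1+2t)l)}{\sinh^3l\,\cosh^4(tl)} .$$
Let $\psi(z)=\log(\sinh z/z)$ and $b=tl$. The claim becomes
$$2\psi(l-b)+\psi(l+2b)-3\psi(l)\le4\log\cosh b.$$
Both sides vanish at $b=0$. On $[0,\infty)$ we have $0\le\psi'\le1$ and $\psi''\le1/3$. So the $b$-derivative of the left side is at most $2\min(b,1)\le4\tanh b$. This proves (10).

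Since $\sinh z/z$ is increasing, (10) gives $g_i\ge(Q/Q^*)g_i^*$. Therefore $\Lambda\ge(Q/Q^*)\Lambda^*(t)$, where
$$\Lambda^*(t)=d\log(1+2t)+m\log(1/t)-E_0^2\,t(1-t).$$

**Minimizing $\Lambda^*$.** The derivative of $\Lambda^*$ has the sign of $4E_0^2t^3+(2d-2m-E_0^2)t-m$. This cubic has exactly one positive root, which is therefore the minimizer.

Let $y_-<y_+=y_0$ be the two solutions of $e(y)=E_0$, with corresponding values $u_\pm,w_\pm$. Denote the means of these pairs by $\hat y,\hat u,\hat w$. Subtracting the two instances of (1) gives
$$t:=\frac{w_+-w_-}{u_+-u_-}=\frac{w_+w_-}m=\frac d{u_+u_-}-\frac12 .$$
Averaging them gives $(1+t)\hat u+\hat w=\hat u+\hat w/t=E_0$. Hence
$$\hat u=(1-t)E_0,\qquad\hat w=t^2E_0,\qquad\hat y=t(1-t)E_0.$$
At this $t$,
$$\frac{2d}{1+2t}-\frac mt=u_+u_--\frac{w_+w_-}{t^2}=\hat u^2-\frac{\hat w^2}{t^2}=E_0^2(1-2t),$$
so $t$ is the minimizer. Substitution gives $\Lambda^*(t)=\Sigma(y_-)+\Sigma(y_+)$. Since $\Sigma(y_+)=0$ and $\Sigma'=-ye'$,
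$$\Lambda^*(t)=\int_{y_-}^{y_+}y\,e'(y)\,dy=\int_{y_-}^{y_+}\big(E_0-e(y)\big)\,dy>0.\qquad∎$$

### A.5 Moments of the highest peaks

Let $\mathcal I=[\underline E-d^{-5},\underline E]$, and let $C_1$ be a large constant. Define a random measure on $\mathcal A$ by
$$\int f\,d\mu=\mathbf 1\{\|W\|_\sigma\le C_1\sqrt d\}\sum_b\frac{f(b)}{|\mathcal I|\,\chi(W(b))\det H_b},$$
where $b$ ranges over the gapped critical points with $W(b)\in\mathcal I$. The weights cancel the determinants in the Kac–Rice formula. We call the gap condition and the bound on $\|W\|_\sigma$ the *cutoffs*. We write $\operatorname{avg}$ for averages over independent uniform atoms $a,a'$ and levels $E,E'\in\mathcal I$.

Let $J_a=(W(a),P_aW)$, a standard Gaussian vector in $\mathbb R^{p+1}$. Using multivariate Hermite polynomials, set
$$\ell_i=\ell_i(a,E)=\sum_{|\beta|=i}\frac{\mathrm{He}_\beta(E,0)\,\mathrm{He}_\beta(J_a)}{\beta!}.$$
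For every polynomial $\Phi$ in $W$, we have $\mathbb E[\Phi\mid J_a=(E,0)]=\sum_i\mathbb E[\Phi\ell_i]$. Moreover $\ell_i(-a,E)=(-1)^i\ell_i(a,E)$, and
$$\ell_0=1,\qquad\ell_1=E\,W(a),\qquad\ell_2=\tfrac12E^2\big(W(a)^2-1\big)-\tfrac12\big(\|J_a\|^2-p-1\big).$$
For two atoms, write $q=\langle h,h'\rangle$, $r=\langle v,v'\rangle$, $x=q^2$ and $z=|q|+|r|$.

**Lemma 3** (Low-degree approximation). *Let $f$ be a continuous map from $\mathcal A$ to unit vectors in a Euclidean space, with $|\langle f(a),f(a')\rangle|\le z^\nu$. If $\nu,K$ are positive integers with $\nu+K\le8$, then*
$$\mathbb E\Big\|\int f\,d\mu-\sum_{i<K}\operatorname{avg}f(a)\ell_i\Big\|^2\le Cd^{-(\nu+K)/2}.$$

*Proof.* We evaluate the second moment by the two-point Kac–Rice formula.

**Step 1: coincident and nearly coincident points.** By (5), the diagonal terms contribute at most
$$\operatorname{avg}\frac{\mathbb Ee^{-\mathcal D_E}}{|\mathcal I|\chi(E)}\le Cd^{-5}.$$

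Distinct points $b,b'$ in the support of $\mu$ lie in the region $\mathcal R=\{x,|r|\le1-c\}$. To see this, let $E,E'$ be their values. Criticality gives $W(h,h,\cdot)=Ev$ and $W(h',h',\cdot)=E'v'$. So if $x$ is close to one, then $r$ is too.

Next, $W(\cdot,\cdot,v)$ has the eigenvector $h$ with eigenvalue $E$, and its other eigenvalues are at most $E-\gamma\sqrt d$ in absolute value. If $|r|$ is close to one, then $W(h',h',v)$ is close to $rE'$, which forces both $r$ and $x$ to be close to one. In either case $b'$ is close to $b$. But the gap and the bound on third derivatives make $b$ the only critical point within a constant distance.

On $\mathcal R$, let $\mathcal L$ be the joint density of $(J_a,J_{a'})$ at $((E,0),(E',0))$, divided by the product of the marginal densities. The off-diagonal terms of $\mathbb E\|\int f\,d\mu\|^2$ equal
$$\operatorname{avg}\Big[\mathbf 1_{\mathcal R}\,\langle f(a),f(a')\rangle\,\mathcal L\cdot\mathbb P\big(\text{cutoffs}\mid J_a=(E,0),\,J_{a'}=(E',0)\big)\Big].\tag{11}$$

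**Step 2: large overlaps.** The vector $(J_a,J_{a'})$ splits into independent groups:

- $d-2$ pairs with correlation $qr$, from directions orthogonal to $h,h'$;
- $m-2$ pairs with correlation $q^2$, from directions orthogonal to $v,v'$;
- six linear functionals of the restriction $T$ of $W$ to $\operatorname{span}(h,h')$ and $\operatorname{span}(v,v')$.

The tensor $T$ has six free coordinates. The six functionals determine $T(h,h,\cdot)$, $T(h',h',\cdot)$, $T(h,h',v)$ and $T(h,h',v')$, so they determine $T$. By compactness their covariance is uniformly nondegenerate on $\mathcal R$. When $E=E'$, the prescribed values give
$$T(h,h,\cdot)=Ev,\qquad T(h',h',\cdot)=Ev',\qquad T(h,h',\cdot)=\frac{Eq\,(v+v')}{1+r}.$$
In the orthonormal basis $(h\pm h')/\sqrt{2(1\pm q)}$, we find
$$\frac{\|T\|^2}{E^2}=\frac{1}{2(1+r)}\sum_\pm\frac{(1+r\pm2q)^2}{(1\pm q)^2}+\frac{1-r}{1-q^2}=2(1-Q).$$
Allowing $|E-E'|\le d^{-5}$ changes $\|T\|^2$ by $o(1)$. Thus, on $\mathcal R$,
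$$\mathcal L\le C(1-xr^2)^{-d/2}(1-x^2)^{-m/2}e^{E^2Q}.$$

The density of $(q,r)$ on $\mathcal R$ is at most $Cd(1-x)^{d/2}(1-r^2)^{m/2}$. Since $E=(1+o(1))E_0$ and $Q=O(z^3)$, its product with $\mathcal L$ is at most $Cd\exp(-\Lambda/2+o(d)z^2)$.

Near the origin, $\Lambda=dq^2+mr^2+O(dz^3)$. With Lemma 2 and compactness, this gives $\Lambda\ge cdz^2$ on $\mathcal R$. So the part of (11) with $z>d^{-0.4}$ is $O(\exp(-cd^{0.2}))$.

**Step 3: removing the cutoffs.** Let $z\le d^{-0.4}$, and write the covariance of $(J_a,J_{a'})$ as $I+\Gamma$. Among the six functionals, all cross-correlations are $O(z)$. Those between a value and a derivative are $O(z^2)$, and the one between the two values is $q^2r$. In particular $\|\Gamma\|_{\rm op}\le Cz$.

Under the conditioning in (11), $W$ is an orthogonal projection of a standard Gaussian, shifted by the mean $Ea+E'a'+O(z\sqrt d)$. The linear map $W\mapsto M_a$ is bounded in Euclidean norm, vanishes at $a$, and is $O(z)$ at $a'$. So the mean contributes $o(\sqrt d)$ to $\|M_a\|_{\rm op}$, and likewise to $\|M_{a'}\|_{\rm op}$. It contributes $O(\sqrt d)$ to $\|W\|_\sigma$.

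By Anderson's inequality, projecting a standard Gaussian can only increase the probability of a symmetric convex set. Hence the cutoffs hold with conditional probability $1-O(e^{-cd})$. The same is true when we condition on $J_a$ alone.

Let $L_i=\mathbb E[\ell_i(a,E)\ell_i(a',E')]$, which is polynomially bounded in $d$ for each fixed $i$. Expand the square in the lemma. In the cross term, use the one-point Kac–Rice formula and remove the cutoffs by Cauchy–Schwarz. Since $z>d^{-0.4}$ has probability $O(\exp(-cd^{0.2}))$ for uniform atoms, the expected squared error is
$$\operatorname{avg}\Big[\mathbf 1\{z\le d^{-0.4}\}\,\langle f(a),f(a')\rangle\Big(\mathcal L-\sum_{i<K}L_i\Big)\Big]+O(d^{-5}).\tag{12}$$

**Step 4: small overlaps.** Let $o=((E,0),(E',0))$. Mehler's formula states that $\sum_i\rho^iL_i=\mathcal L_\rho$, where $\mathcal L_1=\mathcal L$ and
$$\log\mathcal L_\rho=-\tfrac12\log\det(I+\rho\Gamma)+\tfrac12\,o^{\mathsf T}\big[I-(I+\rho\Gamma)^{-1}\big]o .$$
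Put $\omega=z+dz^3$. This tends to zero in our range, and $\sqrt d\,z^2\le\omega$. The correlations listed above give $\operatorname{tr}\Gamma=0$ and
$$\|\Gamma\|+\|\Gamma o\|+|o^{\mathsf T}\Gamma o|\le C\omega .$$
So $\mathcal L_\rho$ is analytic and bounded by $C$ on the complex disc $|\rho|\le c/\omega$. Cauchy's estimates give $|\mathcal L-\sum_{i<K}L_i|\le C\omega^K$. Finally $\operatorname{avg}z^j=O(d^{-j/2})$ for each fixed $j$, so (12) is $O(d^{-(\nu+K)/2})$. ∎

### A.6 An exact representation of the target (Proposition 2)

We apply Lemma 3 three times, each time with Markov's inequality. The statements below hold with high probability.

**Step 1: an approximate representation.** Take $f=hh^{\mathsf T}$ and $\nu=K=2$. The term of degree one vanishes by parity, so
$$\int hh^{\mathsf T}d\mu=I/d+\Xi,\qquad\|\Xi\|^2\le d^{-2}\log d.$$
Taking traces shows that $\mu$ has mass $1+o(1)$.

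Next take $f=a$ and $\nu=K=3$. Only the term of degree one survives. The $j$-th slice of $\operatorname{avg}a\,W(a)$ is $(2W_j+(\operatorname{tr}W_j)I)/(md(d+2))$. Therefore
$$\int b\,d\mu=\theta W+(I/d)\otimes t+O\big(d^{-3/2}\sqrt{\log d}\big)$$
in Euclidean norm, where $t_j=(\operatorname{avg}E)\operatorname{tr}W_j/(m(d+2))$ and $\|t\|^2\le C/d$. Combining the two estimates,
$$\int hh^{\mathsf T}\otimes(v-t)\,d\mu=\theta W+\Delta,\qquad\|\Delta\|^2\le Cd^{-3}\log d.\tag{13}$$

**Step 2: the hidden layer is well conditioned.** Regard $\mathcal K=\int hh^{\mathsf T}\otimes hh^{\mathsf T}d\mu$ as an operator on symmetric matrices. We claim that at most $1+4\log d$ of its eigenvalues are below $d^{-2}$.

Lemma 3 with $\nu=K=4$ and parity give
$$\|\mathcal K-\mathcal K_0-\mathcal K_2\|^2\le d^{-4}\log d,\qquad\mathcal K_i=\operatorname{avg}(hh^{\mathsf T}\otimes hh^{\mathsf T})\,\ell_i.$$
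So the remainder has at most $4\log d$ eigenvalues below $-d^{-2}/2$. On traceless matrices, $\mathcal K_0$ is $2/(d(d+2))$ times the identity. It thus suffices to prove that $\mathcal K_2\succeq-o(d^{-2})I$ on traceless matrices.

We have $\|J_a\|^2=2\|W(h,\cdot,v)\|^2+\|W(h,h,\cdot)\|^2-2W(a)^2$. Averaging $\ell_2$ over $v$ and $E$ therefore gives the centered version of
$$\sum_{j\le m}\Big[\beta_0\,(h^{\mathsf T}W_jh)^2-\frac1m\,h^{\mathsf T}W_j^2h\Big],\qquad\beta_0=\frac{\operatorname{avg}E^2+2-m}{2m}\in(0,C).$$
For symmetric $A,B$ with $\operatorname{tr}A=0$, Wick's formula gives
$$\operatorname{avg}(h^{\mathsf T}Ah)^2\,h^{\mathsf T}B^2h=\frac{8\operatorname{tr}A^2B^2+2\|A\|^2\|B\|^2}{d(d+2)(d+4)},$$
$$\operatorname{avg}(h^{\mathsf T}Ah)^2(h^{\mathsf T}Bh)^2=\frac{32\operatorname{tr}A^2B^2+16\operatorname{tr}ABAB+16\operatorname{tr}(A^2B)\operatorname{tr}B+2\|A\|^2\big((\operatorname{tr}B)^2+2\|B\|^2\big)+8\langle A,B\rangle^2}{d(d+2)(d+4)(d+6)} .$$
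So $\mathcal K_2$ is a sum over $j$ of these quadratic forms in $A$, evaluated at $B=W_j$ and centered, with coefficients $O(d^{-4})$.

The form $\langle A,W_j\rangle^2$ is nonnegative, has a positive coefficient and has mean $\|A\|^2$. Its total contribution is therefore at least $-Cd^{-3}\|A\|^2$. Each of the other forms, once centered, defines independent operators $X_j$ with $\mathbb E\|X_j\|_{\rm op}^2\le Cd^2$. Symmetrization and the matrix Khintchine inequality [18] give
$$\mathbb E\Big\|\sum_jX_j\Big\|_{\rm op}\le C\Big(\log d\,\sum_j\mathbb E\|X_j\|_{\rm op}^2\Big)^{1/2}=o(d^2).$$
This proves the claim.

**Step 3: correcting the output layer.** Split each slice of $\Delta$ as $\Delta_j=\Delta_j'+\Delta_j''$, where $\Delta_j''$ is its projection onto the eigenvectors of $\mathcal K$ with eigenvalue below $d^{-2}$. Then $\Delta''=\sum_iA_i\otimes t^{(i)}$, with $O(\log d)$ orthonormal matrices $A_i$. Each $A_i$ has nuclear norm at most $\sqrt d$, so
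$$\|\Delta''\|_*\le C\sqrt{d\log d}\,\|\Delta\|\le C\log d/d .$$
Define $\zeta(b)\in\mathbb R^m$ by $\zeta_j=-t_j-\langle\mathcal K^{-1}\Delta_j',hh^{\mathsf T}\rangle$, with the inverse taken on the remaining eigenspaces. By (13),
$$\theta W=\int hh^{\mathsf T}\otimes(v+\zeta)\,d\mu-\Delta'',\qquad\int\|\zeta\|^2d\mu\le C\|t\|^2+2d^2\|\Delta\|^2\le C\,\frac{\log d}d.\tag{14}$$

Take the inner product of (14) with $W$. On the support of $\mu$ we have $W(h,h,\cdot)=W(b)v$ and $W(b)=\underline E+O(d^{-5})$. Also $\theta\|W\|^2=\bar E(1+O(1/d))$ and $|\langle W,\Delta''\rangle|\le\bar E\|\Delta''\|_*$. Hence
$$\int\big(1+\langle v,\zeta\rangle\big)\,d\mu=1+O(\log d/d).$$
Finally, $\|v+\zeta\|\le1+\langle v,\zeta\rangle+\frac12\|\zeta\|^2$. So (14) gives
$$\theta\|W\|_*\le\int\|v+\zeta\|\,d\mu+\|\Delta''\|_*\le1+C\,\frac{\log d}d.\qquad∎$$
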